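# Sharp panel-length thresholds for classification with spare groups in static panel models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Schick, Shang, Zhang and Zhou (2018) showed that a grouped M-estimator fitted with too many groups is *pure* in long panels: no fitted group contains members of two true groups. This paper determines how short the panel can be. We study static panels, independent across units and periods, with a fixed number of distinct true groups, $T\sim\tau\log N$ periods and $G=N^{a+o(1)}$ fitted groups, $0\le a<1$. For regular parametric models we find the sharp threshold $\tau^*(a)$ below which no procedure is pure under the least favorable fixed effects. It is strictly decreasing in $a$ and is attained by isolating the most doubtful units. Under a non-concentration condition, which we verify for linear, logit, probit and Poisson examples with $p$ continuous regressors, the M-estimator cannot go below $\tau^*(0)$ when $a<p/(p+2)$. In the Gaussian linear model we find its exact threshold for every $a$. An example shows that, for each $a>0$, overspecification can multiply the panel length it needs by an arbitrarily large factor. In a scalar Gaussian model with two groups, even one spare group costs order $\sqrt{\log N}$ periods.

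**Keywords:** Latent groups, Overspecification, Classification, Minimax lower bound, M-estimation, Quantization

**JEL classification:** C13, C23, C38

## 1. Introduction

Panel models with latent groups let slopes differ across units while still pooling information. Standard estimators include those of Lin and Ng (2012), Bonhomme and Manresa (2015) and Su et al. (2016). All need a number of groups, which is rarely known.

Liu et al. (2018) argue that it is safe to choose this number too large. Their Theorem 3 shows that the grouped M-estimator may then split true groups but does not mix them. We call a partition with this property *pure*. Their guarantee requires $\log N=o(T^\nu)$ for an exponent $\nu<1/2$. Under a condition of the same type, Cytrynbaum (2020) sharpens the convergence rates of the overspecified estimator in linear models. With the number of groups known, Dzemski and Okui (2021) allow some misclassification and Nishi (2025) allows small groups.

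Sharp limits are known for recovering the true partition. See Chen and Yang (2021) and Ndaoud (2022) for Gaussian mixtures, and Dreveton et al. (2024) for general mixtures, where the limit is set by Chernoff information. These bounds do not apply to purity, which asks only for a refinement of the true partition. To our knowledge, the limit for purity has not been found, either for arbitrary procedures or for the M-estimator.

We address both questions for static panels that are independent over time, with $T\sim\tau\log N$ and $G=N^{a+o(1)}$. This regime lies outside the growth condition of Liu et al. (2018), so our results show how far their theorem can be extended and do not contradict it.

First, for regular parametric models we find the minimax threshold $\tau^*(a)$ for purity. It decreases strictly with $a$. In the Gaussian linear model with common variances, spare groups can shorten the required panel by a factor of more than four.

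Second, if the individual slope estimates are regular and not too concentrated, the M-estimator cannot go below $\tau^*(0)$ when $a<p/(p+2)$. It places its spare groups where the data are dense, whereas purity needs them in the tails.

Third, in the Gaussian linear model we find the exact threshold of the M-estimator for every $a<1$. Its form changes at $a=p/(p+2)$. When regressor covariances differ across groups, it can exceed the threshold under correct specification by any given factor.

Finally, in a scalar Gaussian model with two groups, there are panel lengths at which $G=2$ recovers the groups exactly and $G=3$ mixes them.

Several ingredients are classical. The exponent in $\tau^*(a)$ is the trade-off between errors and erasures in testing (Chernoff, 1952; Hoeffding, 1965; Forney, 1968), and withholding doubtful cases goes back to Chow (1970). Our lower bound shows that no other use of spare groups does better. For quantization of a fixed density, the order $G^{-1-2/p}$ of the value of one center, and the radius of the set of centers, are studied by Graf et al. (2012), Pagès and Sagna (2012) and Junglen (2011). We adapt their device of deleting and inserting centers to samples with unit-specific losses. The displacement of order $T^{-1/2}$ caused by a spare group appears in the supplement to Bonhomme and Manresa (2015).

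Section 2 gives the model and the procedures, and Section 3 the results. Section 4 evaluates the thresholds in one design, and Section 5 concludes. Proofs are in the Appendix.

*Notation:* $[k]=\{1,\dots,k\}$, $|\cdot|$ is the Euclidean norm, and $u_\pm=\max(\pm u,0)$. We write "w.p.a.1" for "with probability approaching one".

## 2. Panel Data Model with Spare Groups

We observe $Z_{it}=(X_{it},Y_{it})$, with $X_{it}\in\mathbb R^p$, for $i\in[N]$ and $t\in[T]$. The unobserved labels $g_i$ are i.i.d. on $[G^0]$ with probabilities $\pi_g>0$, where $G^0\ge2$ is fixed. Group $g$ has a fixed parameter $\theta_g$ that includes a slope $\beta_g$. The slopes are distinct.

The fixed effect of unit $i$ is $\alpha_i=\alpha_{i,g_i}$, where $(\alpha_{ig})$ is a nonrandom array in a compact interval $\mathbb A$ with nonempty interior. The array is *simple* if $\alpha_{ig}$ depends only on $g$ and is interior to $\mathbb A$. Given the labels, the $Z_{it}$ are independent with densities $f(\cdot;\theta_{g_i},\alpha_i)$ relative to a common measure. Write $f_{g\alpha}=f(\cdot;\theta_g,\alpha)$.

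A procedure returns a partition of $[N]$ into at most $G$ *cells*. It is pure if the label is constant on each cell. For $G=G^0$ this is exact recovery, provided every group is represented.

Let $\psi$ be a pseudo log-likelihood, continuous in its parameters. Let $\mathbb K$ be a compact convex set with the true slopes in its interior. Define

$$\widehat H_i(b)=\max_{\alpha\in\mathbb A}\frac1T\sum_{t}\psi(Z_{it},b,\alpha),\qquad x_i\in\arg\max_{b\in\mathbb K}\widehat H_i(b),\qquad \ell_i(b)=\widehat H_i(x_i)-\widehat H_i(b).$$

Thus $x_i$ is the individual slope estimate. The M-estimator of Liu et al. (2018) is any measurable global solution of

$$\min_{b_1,\dots,b_G\in\mathbb K}\ \min_{k_1,\dots,k_N\in[G]}\ \sum_{i}\ell_i(b_{k_i}).\tag{2.1}$$

Its cells are the sets $\{i:k_i=k\}$, and we call the $b_k$ *centers*.

**Example 1.** Gaussian linear model: $Y_{it}=X_{it}'\beta_{g_i}+\alpha_i+\varepsilon_{it}$. In group $g$, $X_{it}\sim N(\mu\alpha_i,\Sigma_g)$ and $\varepsilon_{it}\sim N(0,\sigma_g^2)$ are independent and nondegenerate. Here $\mu$ is a given vector, $0\in\mathbb A$, $\theta_g=(\beta_g,\Sigma_g,\sigma_g^2)$ and $\psi=-(y-x'b-\alpha)^2$.

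**Example 2.** Binary choice model: $P(Y_{it}=1\mid X_{it})$ is the logistic or standard normal distribution function at $X_{it}'\beta_{g_i}+\alpha_i$.

**Example 3.** Poisson model: given $X_{it}$, $Y_{it}$ is Poisson with mean $\exp(X_{it}'\beta_{g_i}+\alpha_i)$.

In Examples 2 and 3, the regressors have a common bounded density with bounded support, $\theta_g=\beta_g$, and $\psi$ is the conditional log-likelihood.

We compare (2.1) with the following *isolation rule*. Let $L_i(\vartheta)=\max_{\alpha\in\mathbb A}\sum_t\log f(Z_{it};\vartheta,\alpha)$, for $\vartheta$ in the parameter space $\Theta$.

(a) Maximize $(NT)^{-1}\sum_i\max_{j\le k}L_i(\vartheta_j)-kT^{-1/4}$ over $2\le k\le G$ and $\vartheta_1,\dots,\vartheta_k\in\Theta$. Call the solution $(\widetilde G,\widetilde\theta_1,\dots,\widetilde\theta_{\widetilde G})$. This is the penalized criterion of Liu et al. (2018).

(b) Assign unit $i$ to the $g$ that maximizes $L_i(\widetilde\theta_g)$. Its *margin* is the gap between the two largest of these values.

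(c) Give each of the $G-\widetilde G$ units with the smallest margins a cell of its own.

## 3. Asymptotic theory

**Assumption A1.** As $N\to\infty$, $G\ge G^0$, $T/\log N\to\tau\in(0,\infty)$ and $\log G/\log N\to a\in[0,1)$.

Every fixed $G$ corresponds to $a=0$. Throughout, put

$$\rho=a(1+2/p),\qquad \kappa=p(\rho-1)/2,\qquad \lambda=N^{1-\rho}.$$

### 3.1. The Limit for All Procedures

**Assumption A2.** (a) $\Theta$ is a compact subset of a Euclidean space, $f>0$, and the density $f(\cdot;\vartheta,\alpha)$ determines $\vartheta$.

(b) $\log f(z;\vartheta,\alpha)$ is Lipschitz in $(\vartheta,\alpha)$ with constant $Q(z)$, where $\sup_{g,\alpha}\int e^{cQ}f_{g\alpha}<\infty$ for some $c>0$.

Examples 1–3 satisfy A2, with $Q$ proportional to $1+|z|^2$, $1$ and $1+y$ respectively. Define

$$C_{gh}(s;\alpha,\alpha')=-\log\int f_{g\alpha}^{1-s}f_{h\alpha'}^{s},\qquad \tau^*(a)=\max_{g\ne h}\ \max_{\alpha,\alpha'\in\mathbb A}\ \min_{0<s<1}\frac{1-as}{C_{gh}(s;\alpha,\alpha')}.$$

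The function $C_{gh}$ is continuous on $[0,1]\times\mathbb A^2$ and positive for $0<s<1$. Hence $\tau^*$ is finite and strictly decreasing.

**Theorem 1.** *Suppose A1 and A2 hold.*

*(i) If $\tau<\tau^*(a)$, there is a simple array under which every procedure with at most $G$ cells is impure w.p.a.1. This holds even if the procedure knows the array and all $\pi_g$ and $\theta_g$.*

*(ii) If $\tau>\tau^*(a)$, the isolation rule is pure w.p.a.1 under every array.*

**Remark 1.** The value $\tau^*(0)$ is the reciprocal of the smallest Chernoff information, the familiar threshold for exact recovery. So with $N^{o(1)}$ spare groups, purity is as hard as exact recovery to first order. With polynomially many, it is strictly easier.

### 3.2. A Barrier for the M-Estimator

**Assumption A3.** Under each simple array:

(a) $\max_i\sup_{b\in\mathbb K}\ell_i(b)=O_P(1)$.

(b) There are a constant $\Lambda\ge1$ and events $\mathcal E_i$, defined by a common rule from each unit's label and data, such that the following hold for large $T$. First, $P(\mathcal E_i)\ge1/\Lambda$. Second, $P(\mathcal E_i,\ x_i\in B)\le T^\Lambda r^p$ for every ball $B$ of radius $r$. Third, on $\mathcal E_i$,

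$$\Lambda^{-1}|b-x_i|^2\le\ell_i(b)\le\Lambda|b-x_i|^2\quad\text{for all }b\in\mathbb K.\tag{3.1}$$

**Remark 2.** Part (b) asks that a positive fraction of units have regular losses and estimates that are not too concentrated. Lemma A.6 verifies A3 in Examples 1–3.

**Theorem 2.** *Suppose A1–A3 hold and $a<p/(p+2)$.*

*(i) Under a simple array, for each $\epsilon>0$, w.p.a.1 every nonempty cell of the M-estimator has at least $N^{1-\rho-\epsilon}$ members.*

*(ii) If $\tau<\tau^*(0)$, there is a simple array under which the M-estimator is impure w.p.a.1.*

### 3.3. The Exact Threshold in the Gaussian Linear Model

From now on we consider Example 1 and solve the least squares problem without constraints on slopes or intercepts. W.p.a.1 the solutions are uniformly bounded, so a sufficiently large compact constraint changes nothing. Define

$$\|v\|_g=\frac{(v'\Sigma_gv)^{1/2}}{\sigma_g},\qquad J_g(x)=\frac\tau2\log\big(1+\|x-\beta_g\|_g^2\big),\qquad R_u=(e^{2u/\tau}-1)^{1/2}.$$

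Let $K_g(u)$ be the ellipsoid $\{J_g\le u\}=\{x:\|x-\beta_g\|_g\le R_u\}$. Set

$$\Phi=\begin{cases}\displaystyle\min_{g\ne h}\ \min_{x\in K_h(\rho)}\|x-\beta_g\|_g-(2R_1-R_\rho),& a\le \frac p{p+2},\\[2ex] \displaystyle\min_{g\ne h}\ \min_{x\in\mathbb R^p}\max\{J_g(x)-1,\ J_h(x)-1,\ J_g(x)+J_h(x)-2+\kappa\},& a>\frac p{p+2}.\end{cases}$$

**Theorem 3.** *In Example 1 under A1, $\Phi$ has a unique zero $\tau_M(a)$ as a function of $\tau$. The M-estimator is pure w.p.a.1 if $\tau>\tau_M(a)$, and impure w.p.a.1 if $\tau<\tau_M(a)$.*

**Remark 3.** Group $g$ has about $N^{1-J_g(x)}$ individual estimates near $x$, and one center saves a loss of about $\lambda$. When $\rho<1$, the centers fill $K_g(\rho)$ while the estimates fill the larger set $K_g(1)$. The outlying units must join a large cell, possibly in the wrong ellipsoid. When $\rho>1$, outlying units can be alone, and mixing requires estimates from two groups to fall within about $\sqrt\lambda$ of each other.

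**Corollary 1.** *In Example 1, suppose $\Sigma_g$ and $\sigma_g$ do not depend on $g$, and $\Delta=\min_{g\ne h}\|\beta_g-\beta_h\|_g\le2$. Then*

$$\tau_M(a)=\frac{2-\kappa_+}{\log(1+\Delta^2/4)},\qquad \tau^*(a)=\min_{0<s<1}\frac{2(1-as)}{\log\{1+s(1-s)\Delta^2\}}.$$

*The two agree at $a=0$, and $\tau_M(a)>\tau^*(a)$ for $0<a<1$. As $a\uparrow1$, $\tau_M(a)\to\tau^*(0)/2$, whereas $\tau^*(a)\to2/\Delta^2<\tau^*(0)/4$.*

**Corollary 2.** *In Example 1, let $p=G^0=2$, $\sigma_1=\sigma_2=1$, $\omega\ge1$ and*

$$\beta_1=(0,1)',\quad\beta_2=(1,0)',\quad\Sigma_1=\operatorname{diag}(\omega,1),\quad\Sigma_2=\operatorname{diag}(1,\omega).$$

*Then*

$$\tau_M(0)=\frac{2}{\log\{(\omega+5)/4\}},\qquad \tau_M(a)\ge\frac{\min(4a,\,3-2a)}{\log2}.$$

*Hence, for every $a\in(0,1)$, $\tau_M(a)/\tau_M(0)\to\infty$ as $\omega\to\infty$.*

**Remark 4.** In Corollary 2, least squares is conditional maximum likelihood, and Assumptions A1 and A3 of Liu et al. (2018) hold. Their no-mixing theorem therefore cannot be extended to all panel lengths and all $G\ge G^0$ for which the correctly specified estimator recovers the groups.

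### 3.4. A Single Spare Group

For fixed $G$, the effect of overspecification appears at second order.

**Theorem 4.** *In Example 1, let $p=1$, $G^0=2$, $\Sigma_g=\sigma_g=1$ and $\beta_2-\beta_1=2d>0$. Suppose $T\to\infty$ and, for some $\gamma\in\mathbb R$,*

$$\log N=\tfrac T2\log(1+d^2)-(\gamma+o(1))\sqrt T.$$

*Put $\gamma_2=0$ and $\gamma_3=d/\{(1+d^2)\sqrt{2\pi}\}$. For $G\in\{2,3\}$, the M-estimator is pure w.p.a.1 if $\gamma>\gamma_G$, and impure w.p.a.1 if $\gamma<\gamma_G$.*

Thus the third group raises the required $T$ by a positive multiple of $\sqrt{\log N}$.

## 4. Numerical Illustration

The slopes and variances of the first simulation design in Liu et al. (2018) give $p=2$ and $\Delta^2=0.72$. Table 1 evaluates Corollary 1 at these values. The entries are asymptotic thresholds, not simulation results.

TABLE 1. Critical value of $T/\log N$

| $a$ | 0 | 1/4 | 1/2 | 3/4 | $\uparrow1$ |
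|---|---|---|---|---|---|
| Best procedure | 12.1 | 10.5 | 8.8 | 6.7 | 2.8 |
| M-estimator | 12.1 | 12.1 | 12.1 | 9.1 | 6.0 |

## 5. Conclusion

In the static parametric panels studied here, polynomially many spare groups shorten the panel needed for purity if they are used to isolate doubtful units. The M-estimator uses them to subdivide dense regions. In the Gaussian linear model this can lengthen the required panel by any factor. We have not treated serial dependence, local solutions of (2.1), or the threshold values themselves. For the M-estimator in nonlinear models we have proved only the lower bound of Theorem 2.

## APPENDIX

Section A.1 proves the theorems from the lemmas in Section A.2. A cell $A$ has size $n_A$ and center $b_A$, and $A(i)$ is the cell of unit $i$. The letter $c$ denotes positive constants that do not depend on $N$. By A1, A2(b), the exponential Markov inequality and a union bound, there is a constant $M$ such that

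$$\max_i\sum_tQ(Z_{it})\le M\log N\quad\text{w.p.a.1}.\tag{A.1}$$

### A.1. Proofs of main theorems

**Proof of Theorem 1.** (i) There are $g\ne h$ and $\alpha,\alpha'$ such that

$$\max_{0\le s\le1}\{\tau C_{gh}(s;\alpha,\alpha')+as\}<1.$$

By continuity we may take $\alpha,\alpha'$ interior. Choose a simple array with these values in groups $g$ and $h$. By Lemma A.2, the first bound in Lemma A.1 tends to zero.

(ii) By compactness there is $\epsilon>0$ such that

$$\max_{0\le s\le1}\{\tau C_{gh}(s;\alpha,\alpha')+as\}\ge1+4\epsilon\quad\text{for all }g\ne h,\ \alpha,\ \alpha'.\tag{A.2}$$

Label the estimates as in Lemma A.3. For a finite grid $\mathbb A_0\subset\mathbb A$, put

$$M_i=L_i(\widetilde\theta_{g_i})-\max_{h\ne g_i}L_i(\widetilde\theta_h),\qquad D_i=\min_{h\ne g_i,\ \alpha'\in\mathbb A_0}\sum_t\log\frac{f_{g_i\alpha_i}}{f_{h\alpha'}}(Z_{it}).$$

If the grid is fine enough, (A.1) and Lemma A.3 give $M_i\ge D_i-\epsilon\log N$ for all $i$ w.p.a.1. Markov's inequality gives, uniformly in $i$,

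$$P(D_i\le u\log N\mid g_i=g)\le\sum_{h\ne g}\sum_{\alpha'\in\mathbb A_0}\min_{0\le s\le1}N^{su-\tau C_{gh}(s;\alpha_i,\alpha')+o(1)}.$$

For $u=-a+2\epsilon$, (A.2) bounds this by $N^{-1-2\epsilon+o(1)}$. For $u=a+2\epsilon$, use $C_{gh}(s;\alpha,\alpha')=C_{hg}(1-s;\alpha',\alpha)$ and (A.2) to get the bound $N^{a-1-2\epsilon+o(1)}$.

Since $G-G^0+1\ge G/G^0=N^{a+o(1)}$, Markov's inequality yields two statements w.p.a.1. Every unit has $M_i>-a\log N$, and at most $G-G^0$ units have $M_i\le a\log N$.

A unit with $M_i>a\log N$ has margin $M_i$. So at most $G-G^0$ units have margin at most $a\log N$. A misclassified unit has margin at most $-M_i<a\log N$. Step (c) therefore isolates every misclassified unit. □

**Proof of Theorem 2.** (i) Suppose $1\le n_A<\lambda N^{-\epsilon}$. By A3(a), moving the members of $A$ to another center raises the loss by at most $O_P(1)\lambda N^{-\epsilon}$. By Lemma A.5(ii), the freed center can be placed so that the loss of the other units falls by $\lambda N^{-\epsilon/2}$. W.p.a.1 this contradicts optimality.

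(ii) As $\rho<1$, w.p.a.1 there are no singleton cells. Choose the array as in the proof of Theorem 1(i), with $a$ replaced by $0$. Lemma A.2 with $G=1$ shows that the second bound in Lemma A.1 tends to zero. □

**Proof of Theorem 3.** *Step 0: the zero of $\Phi$.* Let $\rho\le1$. The first term of $\Phi$ is continuous, bounded and nondecreasing in $\tau$, with a positive limit. Also $-\tau\,\partial R_u/\partial\tau=k(2u/\tau)$, where $k(w)=we^w/(2\sqrt{e^w-1})$ is increasing and $k(0)=0$. So $2R_1-R_\rho$ decreases strictly from $\infty$ to $0$.

For $\rho>1$, $\Phi$ has the sign of

$$\min_{g\ne h}\min_x\max\{J_g,\ J_h,\ (J_g+J_h)/(2-\kappa)\}-1,$$

and the minimum is a positive multiple of $\tau$. In both cases there is a unique zero, and $\Phi$ has the sign of $\tau-\tau_M(a)$.

We now work on the events of Lemmas A.4 and A.7–A.9. For a unit in group $g$, use the coordinates $w=\Sigma_g^{1/2}(b-\beta_g)/\sigma_g$. Then $K_g(\rho)=\{|w|\le R_\rho\}$ and, in the notation of Lemma A.7,

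$$\ell_i=\sigma_g^2(w-z_i)'V_i(w-z_i)/T.$$

These losses are uniformly Lipschitz on bounded sets.

*Step 1: $\rho\le1$ and $\Phi>0$.* Put $\eta=\Phi/4$. Let $g_i=g$, and let $j$ be the member of $A(i)$ given by Lemma A.9(ii). Suppose $g_j\ne g$. For small $\delta$, the center of $A(i)$ is then $ue$, with $|e|=1$ and $u\ge2R_1-R_\rho+3\eta$. By Lemma A.7(iii),

$$\ell_i(ue)-\ell_i(R_\rho e)=\sigma_g^2\,\frac{e'V_ie}{T}\,(u-R_\rho)\Big(u+R_\rho-2\frac{e'V_iz_i}{e'V_ie}\Big)\ge c\eta^2.$$

By Lemma A.9(i), some center is within $O(\delta)$ of $R_\rho e$. For small $\delta$, unit $i$ strictly prefers it, a contradiction. So all members of the cell have the label $g_j$.

*Step 2: $\rho<1$ and $\Phi<0$.* We first find $g\ne h$ and $b\in K_h(\rho)$ with

$$R_\rho<\|b-\beta_g\|_g<2R_1-R_\rho.$$

Take the pair attaining $\Phi$. Since $K_h(\rho)$ is connected, such a $b$ exists unless $K_h(\rho)\subset K_g(\rho)$. In that case the inclusion is strict, because $\beta_g\ne\beta_h$, and the reversed pair works.

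Write $b$ as $ue$ in the coordinates of group $g$, and choose $v$ with $(u+R_\rho)/2<v<R_1$. Let $q(w)=(w-ve)'(I+v^2ee')^{-1}(w-ve)$. Because $|u-v|<v-R_\rho$,

$$q(ue)=\frac{(u-v)^2}{1+v^2}<\frac{(v-R_\rho)^2}{1+v^2}=\min_{|w|\le R_\rho}q(w).\tag{A.3}$$

Fix a small $\eta>0$. As $v<R_1$, w.p.a.1 some unit of group $g$ has $|z_i-ve|<\eta$. Take the first such unit, and condition on all labels and all $z_j$. Lemma A.7(i) gives $V_i/T=(I+z_iz_i')^{-1}+o_P(1)$. So $\ell_i/\sigma_g^2$ is within $O(\eta)$ of $q$ on bounded sets.

By Lemma A.9(i), some center is within $\delta$ of $b$. For small $\eta$ and $\delta$, (A.3) shows that unit $i$ prefers it to every center within $\delta$ of $K_g(\rho)$. By Lemma A.9(ii), $A(i)$ then has a member outside group $g$.

*Step 3: $\rho>1$ and $\Phi>0$.* W.p.a.1 every unit satisfies $J_{g_i}(x_i)\le1+\Phi/2$. By Lemma A.8(ii), two members of a cell have estimates within $r=2(\lambda N^\epsilon)^{1/2}$ of each other, and $r\to0$ for small $\epsilon$.

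If $J_g(x)$ and $J_h(x)$ are both below $1+\Phi$, their sum is at least $2-\kappa+\Phi$. Consider pairs of units that have different labels, satisfy $J_{g_i}(x_i)\le1+\Phi/2$, and lie within $r$ of each other. By Lemma A.7(i), their expected number is at most

$$N^2r^pN^{-(2-\kappa+\Phi)+o(1)}=N^{p\epsilon/2-\Phi+o(1)},$$

because $\lambda^{p/2}=N^{-\kappa}$. This tends to zero for small $\epsilon$.

*Step 4: $\rho\ge1$ and $\Phi<0$.* There is a point $y$ at which the two largest of the numbers $u_k=1-J_k(y)$, say $u_h\ge u_g$, are positive and satisfy $u_g+u_h>\kappa$. When $\rho=1$, obtain it by moving a minimizer in $\Phi$ slightly into the interior of its ellipsoid. These conditions are open, so we may also require $u_h\ne\kappa$.

Fix a small $\epsilon$. Let $U$ be a ball centered at $y$ on which each $J_k$ varies by less than $\epsilon$. Let $U'$ be the concentric ball of half the radius. A ball of radius $r$ inside $U$ contains on average $r^pN^{u_k+O(\epsilon)}$ estimates from group $k$. The constants in $O(\epsilon)$ depend only on $p$.

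*Case $u_h<\kappa$.* Put $r_0=\sqrt\lambda N^{-\epsilon}$ and $r_1=\sqrt\lambda N^\epsilon$. Both tend to zero. Let $W$ count the pairs $(i,j)$ with $g_i=g$, $g_j=h$, $x_i\in U'$ and $|x_i-x_j|\le r_0$. Then

$$EW=N^{u_g+u_h-\kappa+O(\epsilon)}\to\infty.$$

Given a counted pair, the expected number of other estimates within $r_1$ of $x_i$ is at most $N^{u_h-\kappa+O(\epsilon)}\to0$. Disjoint pairs are independent, and overlapping pairs require such a third estimate. Hence $\operatorname{Var}W\le(1+o(1))EW$, and only $o_P(EW)$ counted pairs have a third estimate within $r_1$.

So w.p.a.1 some counted pair has none. By Lemma A.8(ii), the cells of $i$ and $j$ contain no other unit. If they were different cells, they would be singletons with centers $x_i$ and $x_j$. This contradicts Lemma A.8(iii), since $r_0^2<\lambda N^{-\epsilon}$. Thus $i$ and $j$ share a cell.

*Case $u_h>\kappa$.* As $u_g>0$, w.p.a.1 group $g$ has an estimate within any fixed distance of $y$. The cell $A$ of such a unit has $b_A\in U'$. This follows from Lemma A.8(ii) if $\rho>1$, and from Lemma A.9(i) and (A.4) if $\rho=1$.

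Suppose $A$ has no member of group $h$, and put $r=(\lambda/n_A)^{1/2}\le1$. By Lemma A.8(iii), all other centers are at least $rN^{-\epsilon/2}$ from $b_A$. By (A.4), every unit within $rN^{-\epsilon}$ of $b_A$ belongs to $A$. That ball lies in $U$ and has no estimate from group $h$, so Lemma A.4 gives

$$r^p\le N^{-u_h+O(\epsilon)}.$$

In particular, the ball of radius $rN^\epsilon$ about $b_A$ lies in $U$. By Lemma A.8(ii) it contains at least half of $A$, and by Lemma A.4 it contains at most $N^{O(\epsilon)}$ estimates. Hence $n_A\le N^{O(\epsilon)}$ and $r^p\ge N^{-\kappa-O(\epsilon)}$. For small $\epsilon$ this contradicts $u_h>\kappa$. So $A$ contains members of both $g$ and $h$. □

**Proof of Corollary 1.** For $\rho\le1$, $\Phi=(\Delta-R_\rho)_+-2R_1+R_\rho$, which has the sign of $\Delta-2R_1$.

Now let $\rho>1$. If $r,r'\ge0$ and $r+r'=\Delta\le2$, then

$$(1+r^2)(1+r'^2)=\Delta^2+(1-rr')^2\ge(1+\Delta^2/4)^2.$$

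By the triangle inequality, $J_g+J_h\ge\tau\log(1+\Delta^2/4)$. Equality holds at the midpoint of a closest pair, where $J_g=J_h$. This gives $\tau_M$.

For two Gaussian laws, $C_{gh}$ is a function of the covariances plus a nonnegative quadratic form in the difference of the means. It is therefore smallest at $\alpha=\alpha'=0$. Integrating first over $Y$ and then over $X$ gives the value $\frac12\log\{1+s(1-s)\|\beta_g-\beta_h\|_g^2\}$. This gives $\tau^*$.

Taking $s=1/2$ yields $\tau^*(a)\le(2-a)/\log(1+\Delta^2/4)$, with equality at $a=0$. Also $\kappa_+<a$ for $0<a<1$. Finally, $\log(1+x)\le x$ gives $\tau^*(a)\ge2/\Delta^2$, and this value is approached by letting $a\uparrow1$ and then $s\uparrow1$. □

**Proof of Corollary 2.** Both norms of $\beta_1-\beta_2$ equal $\sqrt{\omega+1}$, which gives $\tau_M(0)$. At the origin, $J_1=J_2=(\tau/2)\log2$. If $a\le1/2$ and $\tau\log2<4a=2\rho$, the origin is interior to both $K_g(\rho)$, so $\Phi<0$. If $a>1/2$ and $\tau\log2<3-2a=2-\kappa$, the origin again gives $\Phi<0$. □

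**Proof of Theorem 4.** Let $\zeta_i=\sqrt T(x_i-\beta_{g_i})$, and let $S_i$ be as in Lemma A.7. The pairs $(S_i,\zeta_i)$ are i.i.d. and independent of the labels. They converge in law to $(1,\zeta)$ with $\zeta\sim N(0,1)$, and $S_i\zeta_i^2\sim\chi_1^2$. With $w_{gk}=\sqrt T(b_k-\beta_g)$, the objective multiplied by $T/N$ is

$$\frac1N\sum_iS_i\min_k(\zeta_i-w_{g_ik})^2.$$

For $w\in[-\infty,\infty]^G$, let $q(w)=E\min_k(\zeta-w_k)^2$. With one finite coordinate, $q\ge1$, with equality only at $0$. With two, $q\ge1-2/\pi$, with equality only at $\pm\sqrt{2/\pi}$, the unique optimal two-point quantizer of the normal law (Graf and Luschgy, 2000, Section 5).

Using these configurations as candidates, Chebyshev's inequality bounds the minimal objective by $q^*+o_P(1)$. Here $q^*=1$ for $G=2$ and $q^*=1-(2/\pi)\max_g\pi_g$ for $G=3$.

Now truncate each summand at a level $L$. The truncated functions form a bounded VC-subgraph class and are jointly continuous on $S>0$. So the truncated objective converges in probability, uniformly in $w\in[-\infty,\infty]^{2G}$, to its Gaussian counterpart. Letting $L\to\infty$ shows that every weak limit of the fitted $w$ satisfies $\sum_g\pi_gq(w_g)\le q^*$ almost surely. In such a limit each center is finite for at most one group, since $w_{1k}-w_{2k}=2d\sqrt T$.

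It follows that, up to $o_P(T^{-1/2})$, the centers are $\beta_1,\beta_2$ when $G=2$. When $G=3$, one of these is replaced by the pair $\beta_g\pm\sqrt{2/(\pi T)}$. Each cell contains a positive fraction of the group whose slope is near its center.

As $p=1$, each unit joins the nearest center. Purity is therefore equivalent to no estimate crossing the point

$$\frac{\beta_1+\beta_2}2\pm\frac{v_G+o_P(1)}{\sqrt T},\qquad v_2=0,\quad v_3=\frac1{\sqrt{2\pi}}.$$

Fix $v\in\mathbb R$. In either group, count the estimates that lie more than $d-v/\sqrt T$ from their own slope, toward the other slope. This count is binomial. By the density in Lemma A.7(i), its mean is

$$N\{1+(d-v/\sqrt T)^2\}^{-T/2}e^{O(\log T)}=\exp\Big\{\Big(\frac{vd}{1+d^2}-\gamma+o(1)\Big)\sqrt T\Big\}.$$

If $\gamma>\gamma_G$, take $v$ slightly above $v_G$. Both counts are then zero w.p.a.1. If $\gamma<\gamma_G$, take $v$ slightly below $v_G$. Both counts are then positive w.p.a.1, so an estimate crosses whichever sign occurs. □

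### A.2. Proofs of relevant lemmas

Under a simple array, let $F_g$ be the joint density of the $T$ observations of a unit in group $g$. Put $\underline\pi=\min_g\pi_g$.

**Lemma A.1.** *Under a simple array, for every procedure with at most $G$ cells and all $g\ne h$,*

$$P(\text{pure})\le\exp\Big\{1-\tfrac12N\underline\pi\int\min(F_g,F_h/G)\Big\},$$

$$P(\text{pure, with no singleton cell})\le\exp\Big\{-\tfrac14N\underline\pi\int\min(F_g,F_h)\Big\}.$$

*Proof.* Given the data and any randomization, the labels are independent, with posterior probabilities $q_{ik}$. Put $\bar q_i=1-\max_kq_{ik}$. In each nonempty cell $A$, mark a member $j$ with the smallest $\bar q_j$. The conditional probability that $A$ is pure is

$$\sum_kq_{jk}\prod_{i\in A\setminus\{j\}}q_{ik}\le\exp\Big(-\sum_{i\in A\setminus\{j\}}\bar q_i\Big).$$

At most $G$ units are marked, so the sum of $\bar q_i$ over unmarked units is at least $\sum_i\min(\bar q_i,1/G)-1$. If there are no singletons, it is at least $\frac12\sum_i\bar q_i$.

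Take expectations, using independence and $Ee^{-\xi}\le e^{-E\xi/2}$ for $0\le\xi\le1$. Finally, $\bar q_i\ge\min(q_{ig},q_{ih})$, so for every $m\ge1$,

$$E\min(\bar q_i,1/m)\ge\int\min\Big(\pi_gF_g,\ \pi_hF_h,\ \frac1m\sum_k\pi_kF_k\Big)\ge\underline\pi\int\min(F_g,F_h/m).$$

Use this with $m=G$ and $m=1$. □

**Lemma A.2.** *Suppose A2 holds, $T/\log N\to\tau$, $G\ge1$ and $\log G/\log N\to a$. Under a simple array, write $C(s)$ for $C_{gh}$ at the corresponding fixed effects. Then*

$$\int\min(F_g,F_h/G)\ge N^{-\max_{0\le s\le1}\{\tau C(s)+as\}+o(1)}.$$

*Proof.* This is Chernoff's change of measure. Let $f_g,f_h$ be the one-period densities, $\xi=\log(f_h/f_g)-a/\tau$ and $S=\sum_t\xi(Z_{it})$. Let $s$ attain the maximum, and let $E^*$ refer to i.i.d. sampling from the density proportional to $f_g^{1-s}f_h^s$. The integral equals

$$N^{-\tau C(s)-as+o(1)}\,E^*\exp\{-sS_+-(1-s)S_-\}.$$

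By A2, $\xi$ is integrable. Optimality of $s$ gives $E^*\xi=0$ if $0<s<1$, $E^*\xi\ge0$ if $s=0$, and $E^*\xi\le0$ if $s=1$. By the law of large numbers, $sS_++(1-s)S_-=o_P(T)$ in each case. So the last expectation is $e^{-o(T)}$. □

**Lemma A.3.** *Under A1 and A2, $\widetilde G=G^0$ w.p.a.1 and, after relabeling, $\widetilde\theta_g\to\theta_g$ in probability.*

*Proof.* Let $L_i^0$ be the true log-likelihood of unit $i$. Let $\mathrm{KL}_i(\vartheta)$ be the Kullback–Leibler divergence from $f_{g_i\alpha_i}$ to $f(\cdot;\vartheta,\alpha)$, minimized over $\alpha$. The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives, uniformly in $i$,

$$E\sup_\vartheta\big|T^{-1}\{L_i(\vartheta)-L_i^0\}+\mathrm{KL}_i(\vartheta)\big|=O(T^{-1/2}).$$

Comparing the solution of step (a) with the true parameters yields

$$\frac1N\sum_i\min_j\mathrm{KL}_i(\widetilde\theta_j)+(\widetilde G-G^0)T^{-1/4}\le O_P(T^{-1/2}).$$

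So $\widetilde G\le G^0$ w.p.a.1, and the average is $o_P(1)$. The divergence dominates the squared Hellinger distance, which is continuous. By compactness and A2(a), $\mathrm{KL}_i(\vartheta)\ge c(\delta)>0$ whenever $|\vartheta-\theta_{g_i}|\ge\delta$. Hence each $\theta_g$ is within $\delta$ of a fitted value w.p.a.1. Since the $\theta_g$ are distinct, both claims follow. □

**Lemma A.4.** *Let $(x_i,\iota_i)$ be i.i.d. in $\mathbb R^p\times\{0,1\}$, with a law that may depend on $N$. Let $n(B)=\#\{i:\iota_i=1,\ x_i\in B\}$ and $\nu(B)=En(B)$. W.p.a.1, for all balls $B$,*

$$\tfrac12\nu(B)-\log^2N\le n(B)\le2\nu(B)+\log^2N.$$

*Proof.* Let $\mathcal S$ be the shatter coefficient of the class on $2N$ points, and put $L=\log(4N\mathcal S)$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-2/N$, all sets in the class satisfy $\nu-n\le2\sqrt{\nu L}$ and $n-\nu\le2\sqrt{nL}$. For balls, $L=O(\log N)$. Now use $2\sqrt{xL}\le x/2+2L$. □

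**Lemma A.5.** *(i) If every unit in a nonempty set $D$ satisfies (3.1), then for each $b\in\mathbb K$ there is $j\in D$ with*

$$\sum_{i\in D}\{\ell_i(b)-\ell_i(x_j)\}_+\ge\frac c{\log N}\sum_{i\in D}|x_i-b|^2.$$

*(ii) Suppose A1 holds, the pairs $(x_i,1_{\mathcal E_i})$ are i.i.d., and the conditions of A3(b) hold, where $\mathbb K=\mathbb R^p$ is allowed. For each $\epsilon>0$, the following holds w.p.a.1. For any $G$ centers, any assignment and any cell $A$ with $n_A\le N/(4\Lambda)$, there is $y\in\mathbb K$ with*

$$\sum_{i\notin A}\{\ell_i(b_{A(i)})-\ell_i(y)\}_+\ge\lambda N^{-\epsilon}.$$

*Proof.* (i) Let $W=\sum_{i\in D}|x_i-b|^2$, which we may assume positive. Units with $|x_i-b|^2<W/(2N)$ contribute at most $W/2$. The others lie in $O(\log N)$ shells $r\le|x_i-b|<2r$. Cut each shell into a bounded number of pieces of diameter at most $r/(2\Lambda)$. Some piece contributes at least $cW/\log N$. For $i,j$ in that piece,

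$$\ell_i(b)-\ell_i(x_j)\ge\frac{r^2}\Lambda-\frac{r^2}{4\Lambda}\ge\frac{3|x_i-b|^2}{16\Lambda}.$$

(ii) Call unit $i$ regular if $\mathcal E_i$ occurs. W.p.a.1 at least $N/(2\Lambda)$ units are regular. Put $r=G^{-1/p}N^{-\epsilon/3}$. By Lemma A.4 and $a<1$, every ball of radius $r$ contains $o(N/G)$ regular units, uniformly.

So at least $N/(8\Lambda)$ regular units outside $A$ are farther than $r$ from all centers. At least $N/(8\Lambda G)$ of them share a cell. Part (i) gives a gain of at least $cNr^2/(G\log N)=\lambda N^{-2\epsilon/3+o(1)}$. □

**Lemma A.6.** *Under A1, Assumption A3 holds in Examples 1–3.*

*Proof.* Part (a) follows as in (A.1), since $\psi$ is Lipschitz with an envelope that has an exponential moment.

For (b), consider group 1, with parameters $(\beta,\alpha)$. Its expected criterion is strongly concave on $\mathbb K\times\mathbb A$ and is maximized at the interior point $(\beta,\alpha)$. Suppose the sample criterion is close to it in $C^2$ norm. Then the sample criterion is strongly concave, has a bounded Hessian, and has an interior maximizer close to $(\beta,\alpha)$. This gives (3.1).

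In Example 1, let $\mathcal E_i$ be this event together with $g_i=1$. On it $x_i$ is the unconstrained estimate, whose density is $O(T^{p/2})$ by Lemma A.7(i).

In Examples 2 and 3, write $\psi=\phi(y,x'b+\alpha)$, and let dots denote derivatives in the second argument. Let $H$ be minus the expected Hessian at the truth, $m=H_{\beta\alpha}/H_{\alpha\alpha}$ and $H_*=H_{\beta\beta}-H_{\beta\alpha}m'$. Define

$$\Gamma(x)=H_*^{-1}\{\dot\phi\,I+\ddot\phi\,(x-m)\beta'\},$$

with the derivatives evaluated at $(0,x'\beta+\alpha)$. The function $\det\Gamma$ is analytic. It is nonzero at $x=m$, because $\dot\phi(0,\cdot)<0$. So it is nonzero almost everywhere, and hence at some $x_0$ in the support of the regressors.

Let $\mathcal E_i$ require that $g_i=1$, that $Y_{i1}=0$, that $X_{i1}$ lie in a small ball $B_0$ about $x_0$, and that the criterion from periods $2,\dots,T$ be within a small $\eta$ of its mean in $C^2$ norm. By the uniform law of large numbers, $P(\mathcal E_i)$ is bounded away from zero. On $\mathcal E_i$, (3.1) holds for large $T$.

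Differentiating the first-order condition shows that $T\,\partial x_i/\partial X_{i1}'$ is uniformly close to $\Gamma(X_{i1})$. For small $B_0$ and $\eta$, the matrix $T\Gamma(x_0)^{-1}\partial x_i/\partial X_{i1}'$ is thus within $1/2$ of $I$ in operator norm on $B_0$. Given the other periods, the values of $X_{i1}\in B_0$ that put $x_i$ in a ball of radius $r$ therefore form a set of diameter $O(Tr)$. Its probability is $O(T^pr^p)$. □

The remaining lemmas concern unconstrained least squares in Example 1 under A1. There

$$\ell_i(b)=(b-x_i)'S_i(b-x_i),\qquad S_i=\frac1T\sum_t(X_{it}-\bar X_i)(X_{it}-\bar X_i)'.$$

The triples $(g_i,x_i,S_i)$ are i.i.d. under every array. For $g_i=g$, put $z_i=\Sigma_g^{1/2}(x_i-\beta_g)/\sigma_g$ and $V_i=T\Sigma_g^{-1/2}S_i\Sigma_g^{-1/2}$.

**Lemma A.7.** *(i) Given $g_i=g$, $z_i$ has density $c_T(1+|z|^2)^{-T/2}$ with $c_T\asymp T^{p/2}$. Given also $z_i$, $V_i$ is Wishart with $T$ degrees of freedom and scale $(I+z_iz_i')^{-1}$. Hence $x_i$ has density $N^{-J_g(x)+o(1)}$ uniformly on compact sets, and $P(J_{g_i}(x_i)>u)\le N^{-u+o(1)}$ for $u>0$.*

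*(ii) For some constant $\Lambda$, w.p.a.1 all $|x_i|\le\Lambda$ and all eigenvalues of all $S_i$ lie in $[1/\Lambda,\Lambda]$.*

*(iii) For each $\eta>0$, w.p.a.1 $e'V_iz_i/e'V_ie\le R_1+\eta$ for all $i$ and all unit vectors $e$.*

*Proof.* (i) $V_i$ is standard Wishart with $T-1$ degrees of freedom, and $z_i\mid V_i\sim N(0,V_i^{-1})$. The joint density is proportional to

$$(\det V)^{(T-p-1)/2}\exp\{-\operatorname{tr}[V(I+zz')]/2\}.$$

This gives both laws, with $c_T=\Gamma(T/2)/\{\pi^{p/2}\Gamma((T-p)/2)\}$, where $\Gamma$ is now the gamma function. For the tail bound, on $|z|>R_u$ bound the density by $c_T(1+R_u^2)^{p-T/2}(1+|z|^2)^{-p}$.

(ii) We have $\operatorname{tr}V_i\sim\chi^2_{p(T-1)}$ and $1/(V_i^{-1})_{jj}\sim\chi^2_{T-p}$. By chi-square tail bounds and (i), each unit violates the claim with probability $o(1/N)$ if $\Lambda$ is large.

(iii) For fixed $e$, the ratio is a standard normal divided by an independent $\chi_{T-1}$ variable. Its density is proportional to $(1+t^2)^{-T/2}$, so it exceeds $R_1+\eta/2$ with probability $o(1/N)$. On the event in (ii) it is uniformly Lipschitz in $e$, so a finite net suffices. □

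In particular, the conditions of Lemma A.5(ii) hold with $\mathbb K=\mathbb R^p$.

**Lemma A.8.** *For each $\epsilon>0$, w.p.a.1 every least squares solution has $G$ nonempty cells and uniformly bounded centers. It satisfies*

$$|x_i-b_{A(i)}|\le\Lambda|x_i-b_{A'}|\quad\text{for all }i\text{ and }A',\tag{A.4}$$

*and:*

*(i) $\sum_i\{\ell_i(b_{A(i)})-\ell_i(y)\}_+\le\lambda N^\epsilon$ for all $y$;*

*(ii) $\sum_{i\in A}|x_i-b_A|^2\le\lambda N^\epsilon$ for all $A$;*

*(iii) $n_A\ge\lambda N^{-\epsilon}$ for all $A$ and, if $a>0$, $n_A|b_A-b_{A'}|^2\ge\lambda N^{-\epsilon}$ for all $A\ne A'$.*

*Proof.* The $x_i$ are almost surely distinct and $G<N$, so an empty cell could be used to lower the loss. Each center satisfies $\sum_{i\in A}S_i(b_A-x_i)=0$, so $|b_A|\le\Lambda^3$. Each unit chooses a best center, which gives (A.4).

By the first-order condition, moving all members of $A$ to $b_{A'}$ costs at most $\Lambda n_A|b_A-b_{A'}|^2$. The freed center can then be placed at any $y$. Optimality implies

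$$\sum_{i\notin A}\{\ell_i(b_{A(i)})-\ell_i(y)\}_+\le\Lambda n_A|b_A-b_{A'}|^2.\tag{A.5}$$

(i) If $a=0$, the sum is $O(N)$ and $\lambda=N$. Let $a>0$. At least $G/2$ cells have at most $2N/G$ members. Their centers are bounded, so two of them, $A$ and $A'$, have centers within $O(G^{-1/p})$. Adding (A.5) for $(A,A')$ and $(A',A)$ bounds the sum by $O(NG^{-1-2/p})=\lambda N^{o(1)}$.

(ii) Combine (i), for $\epsilon/2$, with Lemma A.5(i).

(iii) If $n_A\le N/(4\Lambda)$, both claims follow from (A.5), Lemma A.5(ii) for $\epsilon/2$, and boundedness of the centers. For a larger cell the first claim is trivial. If $a>0$, no larger cell exists. Indeed, by (ii), half of its members would lie in a ball of radius $O(N^{-\rho/4})$. By Lemmas A.4 and A.7(i), such a ball contains $o(N)$ estimates. □

**Lemma A.9.** *Let $\rho\le1$ and $\delta>0$. W.p.a.1, for every least squares solution:*

*(i) each point of $\bigcup_gK_g(\rho)$ is within $\delta$ of a center;*

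*(ii) each cell $A$ has a member $j$ such that $b_A$ is within $\delta$ of $K_{g_j}(\rho)$.*

*Proof.* (i) By compactness it suffices to treat a fixed point $y$, with $J_g(y)<\rho$ if $\rho>0$, and $y=\beta_g$ if $\rho=0$. Suppose no center is within $\delta$ of $y$. Then every unit with $|x_i-y|\le\delta/(4\Lambda)$ has

$$\ell_i(b_{A(i)})-\ell_i(y)\ge\delta^2/(2\Lambda).$$

If $\rho>0$ and $\epsilon$ is small, Lemmas A.4 and A.7(i) give at least $\lambda N^{2\epsilon}$ such units. This contradicts Lemma A.8(i). If $\rho=0$, there are at least $cN$ of them. This is impossible w.p.a.1, because $G\ge G^0$ bounds the minimal loss by $\sum_i\ell_i(\beta_{g_i})=O_P(N/T)$.

(ii) Let $\delta'=\delta/(1+2\Lambda)$. Choose $\epsilon$ so that each $K_g(\rho+2\epsilon)$ lies within $\delta'$ of $K_g(\rho)$. The expected number of units with $J_{g_i}(x_i)>\rho+2\epsilon$ is at most $\lambda N^{-2\epsilon+o(1)}$. So w.p.a.1 there are fewer than $\lambda N^{-\epsilon}$ of them.

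By Lemma A.8(iii), each cell $A$ then has a member $j$ with $x_j$ within $\delta'$ of $K_{g_j}(\rho)$. By (i), applied with $\delta'$, some center is within $2\delta'$ of $x_j$. By (A.4), $|x_j-b_A|\le2\Lambda\delta'$, and the claim follows. □
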